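# Sharp exponential rates for structured low-rank approximation of convolution operators of Fredholm type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution operator of Fredholm type maps $L^2[-1,1]$ to $L^2[-r,r]$. We determine, up to polynomial factors, the worst-case loss of accuracy when its low-rank approximation is required to be a convolution operator too. For every $r>0$ and every integrable kernel, the best such approximation of rank $n$ has an operator-norm error at most $(n+2)^C\kappa^n$ times that of the truncated singular value decomposition. Here $\kappa=\cot\frac{\pi\min(1,r)}{2(1+r)}$ and $C$ depends only on $r$. The base $\kappa$ cannot be lowered, and it equals $1$ only when $r=1$. We also find the exact exponential rate when the structured approximation may have rank $m\ge n$. The loss changes from exponential to polynomial at the ratio $m/n=(1+r)/(2\min(1,r))$. The Dirichlet kernel is extremal throughout, up to polynomial factors.

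## 1. Introduction

A convolution operator on a finite interval is usually approximated by simplifying its kernel, so that the operator acquires finite rank and remains a convolution. This paper determines how much accuracy is lost by keeping that structure. The answer depends on the ratio of the lengths of the two intervals involved.

Let $r>0$ and let $f\in L^1[-(r+1),r+1]$ be complex valued. The convolution operator of Fredholm type
$$\mathcal F_f[g](x)=\int_{-1}^1f(x-t)g(t)\,dt,\qquad x\in[-r,r],$$
is compact from $L^2[-1,1]$ to $L^2[-r,r]$. Liu, Deng and Xu [14] replace $f$ by a polynomial of degree $M$. They show that the resulting operator is represented by a skew upper triangular Legendre matrix of order $M+1$, and construct this matrix for any $r$. The earlier construction of Hale [9] requires $r=1$.

Polynomials are not the only kernels that give finite rank. Call $f$ an *exponential sum of order at most $m$* if $D(d/dt)f=0$ for a nonzero polynomial $D$ of degree at most $m$. These are exactly the kernels for which $\mathcal F_f$ has rank at most $m$ (Lemma 2.1). The best possible error of a structured approximation of rank $m$ is therefore
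$$d_m(\mathcal F_f)=\inf\{\|\mathcal F_f-\mathcal F_{\tilde f}\|:\ \tilde f\text{ an exponential sum of order at most }m\}.$$
Let $s_0\ge s_1\ge\cdots$ be the singular values, so that $s_n$ is the error of the best unstructured approximation of rank $n$. For $0\le n\le m$, let $\Lambda_{m,n}$ be the least constant such that
$$d_m(\mathcal F_f)\le\Lambda_{m,n}\,s_n(\mathcal F_f)\qquad\text{for all }f\in L^1.$$
For Hankel operators on the half-line, the Adamjan–Arov–Kreĭn theorem [1] gives $d_n=s_n$. On finite intervals the behavior is different.

Put
$$\alpha=\frac{\min(1,r)}{1+r}\le\frac12 .$$
We define a rate function $\Phi$ on $(0,1]$. Set $\Phi(\tau)=0$ for $\tau\le2\alpha$. If $\alpha<1/2$, take a parameter $1<L\le1/\sin\pi\alpha$ and let
$$\chi(x)=\sin^2(\pi\alpha)\,\frac{x^2-L^2}{x^2-1},\qquad c=\frac{\sqrt{1-L^2\sin^2\pi\alpha}}{\cos\pi\alpha},$$
so that $0\le c<1$ and $\chi(c)=1$. On $(2\alpha,1]$ the rate is given parametrically by
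$$\tau=\frac2\pi\int_0^1\arcsin\sqrt{\min(\chi,1)}\,dx,\qquad \Phi(\tau)=\frac12\int_c^L\operatorname{arccosh}|1-2\chi|\,dx. \tag{1.1}$$
Our main result (Theorems 3.5 and 4.1) is that, for all $0\le n\le m$,
$$(m+2)^{-C}e^{(m+1)\Phi(\tau)}\le\Lambda_{m,n}\le(m+2)^{C}e^{(m+1)\Phi(\tau)},\qquad \tau=\frac{n+1}{m+1}, \tag{1.2}$$
with $C$ depending only on $r$. Since $\Phi(1)=\log\cot(\pi\alpha/2)$, the loss at equal rank grows like $\cot^n(\pi\alpha/2)$. The exponential loss disappears when the rank is enlarged by the factor $1/(2\alpha)$, and no smaller factor suffices.

Rochberg [15] characterized boundedness, finite rank and Schatten class membership for convolution operators on an interval. Beylkin and Monzón [3] and Andersson, Carlsson and de Hoop [2] construct exponential sums from singular vectors. For matrices, Rump [16] showed that the structured and unstructured distances to singularity agree for square Toeplitz and Hankel matrices, while Knirsch, Petz and Plonka [13] solved the rank-one problem. The closest general bounds are those of Kapralov et al. [11, 12]. They concern square positive semidefinite matrices, and involve logarithmic factors in the dimension and an error term proportional to the norm of the matrix. In time series analysis $r$ corresponds to the choice of window length [8]. We have found no published result on how the loss depends on this ratio.

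The paper is organized as follows. Section 2 constructs the approximants and bounds their error by quantities that involve only $2m+2$ Fourier coefficients. Section 3 relates these quantities to the singular values and proves the upper bound in (1.2). Section 4 proves the lower bound and draws consequences, and Section 5 concludes.

## 2. Constructing the approximants

After a dilation, and a transposition if $r<1$, we may assume that $f$ is defined on $[-\pi,\pi]$ and that
$$\mathcal F_f:L^2[-a,a]\to L^2[-b,b],\qquad a=\pi\alpha,\quad b=\pi-a.$$
We write $\mathcal F_f^\square$ for the *balanced* operator, which has the same kernel and $a=b=\pi/2$. The letter $C$ denotes constants that depend only on $r$, and $\mathcal P_m$ denotes the polynomials of degree at most $m$.

We use the minimax theorem in the following form. If a continuous function is convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then $\min\sup=\sup\min$.

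The first lemma collects two basic facts. Part (a) is Kronecker's theorem for an interval; see [15].

**Lemma 2.1.**

(a) Let $T:L^2[-a,a]\to L^2[-b,b]$ have finite rank $M$ and satisfy $(Tg)'=Tg'$ for all $g\in C_c^\infty(-a,a)$. Then $T=\mathcal F_f$ for an exponential sum $f$ of order at most $M$. Conversely, such a kernel gives rank at most $M$.

(b) There is an integer $k=k(r)$ such that, for all $f$ and $n$,
$$s_{kn}(\mathcal F_f^\square)\le k\,s_n(\mathcal F_f),\qquad s_{kn}(\mathcal F_f)\le k\,s_n(\mathcal F_f^\square).$$
In particular, $k^{-1}d_m(\mathcal F_f^\square)\le d_m(\mathcal F_f)\le k\,d_m(\mathcal F_f^\square)$.

*Proof.* (a) The space $TC_c^\infty$ is dense in the finite-dimensional range, so it equals the range. The range is thus invariant under differentiation, and it is annihilated by $D(d/dx)$ for some $D$ of degree $M$. The integral kernel of $T$ is annihilated by $\partial_x+\partial_t$, so it has the form $f(x-t)$, and then $D(d/dt)f=0$. Conversely, if $D(d/dt)f=0$, the range of $\mathcal F_f$ lies in the solution space of this equation.

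(b) Cut the two intervals of either operator into pieces of length at most $2a$. Consider one input piece and one output piece, of lengths $l_1$ and $l_2$. Their midpoints differ by at most $\pi-(l_1+l_2)/2$, so a common translation moves them into the two intervals of the other operator. Hence each operator is a sum of a bounded number of blocks, each unitarily equivalent to a compression of the other. The inequality $s_{i+j}(T+T')\le s_i(T)+s_j(T')$ gives the result. The last assertion follows from the case $n=0$. ∎

We next reduce the problem to kernels of order $O(n)$, beginning with matrices. The first step of the following proof produces a definitizing polynomial, as in the theory of Pontryagin spaces [10]. The second uses a majorant of Beurling–Selberg type [20].

**Lemma 2.2.** If $T$ is a square Toeplitz matrix, there is a Toeplitz matrix $T'$ of rank at most $56n$ with $\|T-T'\|\le40\,s_n(T)$.

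*Proof.* The Hermitian and skew-Hermitian parts of $T$ have $s_{2n}\le s_n(T)$. So it suffices to obtain rank $14n$ and error $20$ for Hermitian $T$ with $s_n(T)\le1$. Let $T$ have order $K+1$ and put $k=6n$. We may assume $K\ge\max(k,1)$, since otherwise $T'=T$ or $T'=0$ will do.

Let $\mathcal T_j$ be the real trigonometric polynomials of degree at most $j$. Unmarked integrals are taken with respect to normalized arc length on the unit circle. The matrix $T$ corresponds to the functional $\lambda$ on $\mathcal T_K$ with $\lambda(|p|^2)=\langle Tp,p\rangle$ for $p\in\mathcal P_K$. If a functional vanishes on $D\mathcal T_{K-j}$, where $0\ne D\in\mathcal T_j$, its matrix annihilates the multiples of $z^jD$ in $\mathcal P_K$ and so has rank at most $2j$. By the Fejér–Riesz theorem, the nonnegative elements of $\mathcal T_j$ are the functions $|p|^2$ with $p\in\mathcal P_j$.

*Reduction to a positive measure.* Put $\lambda_+=\lambda+2\int$. Let $G=|R|^2\in\mathcal T_{K-n}$ be nonzero. The space $R\mathcal P_n$ has dimension $n+1$, so $\lambda_+(|Q|^2G)>0$ for some $Q\in\mathcal P_n$.

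Apply the minimax theorem to the nonnegative polynomials of integral one. It gives a single $D\ge0$ in $\mathcal T_n$ with $\lambda_+(DG)>0$ for all such $G$. After a small perturbation, $D>0$. The positive functional $G\mapsto\lambda_+(DG)$ is represented by a positive measure, which we write as $D\,d\mu$. Thus $T+2I-T_\mu$ has rank at most $2n$, where $T_\mu$ is the Toeplitz matrix of $\mu$.

It follows that $s_{3n}(T_\mu)\le3$. Writing $p=p_1+z^{K+1}p_2$, we obtain
$$\int|p|^2d\mu\le6\int|p|^2\quad\text{on a subspace of }\mathcal P_{2K+1}\text{ of codimension at most }k. \tag{2.1}$$

*A majorant.* Let $0\ne G\in\mathcal T_{K-k}$ and $\sigma=\operatorname{sgn}G$. Let $F_K$ be the Fejér kernel, with Fourier coefficients $(1-|j|/K)_+$, and let $|\partial|$ be the Fourier multiplier $|j|$. Put
$$G^+=G\cdot\Big(F_K*\sigma+\frac2K|\partial|\sigma\Big).$$
The derivative $\sigma'$ consists of point masses at zeros $\theta_j$ of $G$. So $|\partial|\sigma$ is a linear combination of the functions $\cot\frac{\theta-\theta_j}2$, and $G^+\in\mathcal T_{2K-k}$.

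We have
$$F_K(t)=\frac{\sin^2(Kt/2)}{K\sin^2(t/2)},\qquad |\partial|\sigma(\theta)=\int_{-\pi}^\pi\frac{\sigma(\theta)-\sigma(\theta-t)}{2\sin^2(t/2)}\frac{dt}{2\pi}.$$
Therefore, away from the zeros of $G$,
$$G^+(\theta)-|G(\theta)|=G(\theta)\int_{-\pi}^\pi\big(\sigma(\theta)-\sigma(\theta-t)\big)\frac{\cos^2(Kt/2)}{K\sin^2(t/2)}\frac{dt}{2\pi}\ge0.$$
For $Q\in\mathcal P_k$, the function $H=|Q|^2G$ lies in $\mathcal T_K$. Moving the multiplier from $\sigma$ to $H$ gives
$$\int|Q|^2G^+=\int\sigma\,(2H-F_K*H)\le3\int|Q|^2|G|.$$
Write $G^+=|R|^2$ and choose $0\ne Q\in\mathcal P_k$ with $RQ$ in the subspace (2.1). Then
$$\int|Q|^2G\,d\mu\le18\int|Q|^2|G|.$$

*Conclusion.* The expression $\int DG\,d\mu-18\int D|G|$ is linear in $D$ and concave in $G$. By the minimax theorem, a single nonzero $D\ge0$ in $\mathcal T_k$ makes it nonpositive for all $G\in\mathcal T_{K-k}$.

The Hahn–Banach theorem now gives a function $\phi$ with $|\phi|\le18$ that represents the same functional as $\mu$ on $D\mathcal T_{K-k}$. Hence $T_\mu-T_\phi$ has rank at most $12n$. The matrix $T'=T+2I-T_\phi$ has the required properties. ∎

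**Theorem 2.3** (reduction to finite rank). For each $f\in L^1$ and $n\ge0$, there is an exponential sum $\tilde f$ of order at most $Cn$ with $\|\mathcal F_f-\mathcal F_{\tilde f}\|\le C\,s_n(\mathcal F_f)$.

*Proof.* By Lemma 2.1(b), it suffices to treat $\mathcal F_f^\square$. Its compression to the step functions on $2^j$ equal subintervals is a Toeplitz matrix, whose singular values do not exceed those of $\mathcal F_f^\square$. Let $T_j'$ be the approximant from Lemma 2.2, regarded as an operator on $L^2$.

A subsequence converges in the weak operator topology to some $T'$. This limit has rank at most $56n$ and satisfies $\|\mathcal F_f^\square-T'\|\le40s_n(\mathcal F_f^\square)$.

If $g$ and $v$ are dyadic step functions, $\langle T'g,v\rangle$ is unchanged by any common dyadic translation that keeps their supports in the interval. By density, the same holds for $g,v\in C_c^\infty$ and all small translations. Differentiating gives $(T'g)'=T'g'$, so Lemma 2.1(a) applies. ∎

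We now pass to Fourier coefficients. Write $\hat g(z)=\int g(t)e^{-izt}dt$, and let $PW_\sigma$ be the space of transforms of $L^2[-\sigma,\sigma]$, with the norm of $L^2(\mathbb R)$. For $f\in L^2[-\pi,\pi]$, define
$$\gamma(k)=(-1)^k\int_{-\pi}^\pi f(t)e^{ikt}dt,\qquad \ell(F)=\sum_{k\in\mathbb Z}(-1)^k\gamma(k)F(k).$$
Parseval's identity gives $\ell(\hat w)=2\pi\int fw$ for $w\in L^2[-\pi,\pi]$. Hence the bilinear form $\ell(pq)$ on $PW_a\times PW_b$ has the same singular values as $\mathcal F_f$.

For such $p$ and $q$,
$$\sum_k(-1)^kp(k)q(k)=0,\qquad\sum_k|p(k)q(k)|\le\|p\|\,\|q\|. \tag{2.2}$$
The first identity holds because $pq$ is the transform of a continuous function that vanishes at $\pm\pi$. In these coordinates exponential sums correspond to rational sequences $\gamma$; compare [5, 7].

For $S\subset\mathbb Z$ with $|S|=2m+2$, put $W(z)=\prod_{s\in S}(z-s)$. On $\mathcal P_m$ define
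$$\|Q\|_S^2=\sum_{s\in S}\frac{|Q(s)|^2}{|W'(s)|},\qquad [Q,\tilde Q]_S=\sum_{s\in S}\frac{\gamma(s)Q(s)\tilde Q(s)}{W'(s)}.$$
Let $\beta(S)$ be the smallest singular value of the symmetric form $[\cdot,\cdot]_S$ with respect to $\|\cdot\|_S$.

The proof of the next theorem uses the convex relaxation of rational approximation studied in [22]. It is combined with a maximal-volume choice of points and a length estimate in the spirit of Spijker's lemma [18].

**Theorem 2.4** (reduction to $2m+2$ coefficients). If $f\in L^2[-\pi,\pi]$, then
$$d_m(\mathcal F_f)\le20(2m+2)^{11/2}\sup_S\beta(S).$$

*Proof.* Put $d=2m+2$ and $\varepsilon=d^{3/2}\sup_S\beta(S)$.

*One set $S$.* Takagi's factorization gives $Q\ne0$ with $[Q,\tilde Q]_S=\beta(S)\langle\tilde Q,Q\rangle_S$ for all $\tilde Q\in\mathcal P_m$. The functions $\psi$ on $S$ that satisfy $\sum_s\psi(s)\tilde Q(s)/W'(s)=0$ for all $\tilde Q\in\mathcal P_m$ are exactly the restrictions of $\mathcal P_m$. Indeed, they include these restrictions, and the dimensions agree.

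It follows that $\gamma Q-\beta(S)\operatorname{sgn}(W')\overline Q$ agrees on $S$ with some $P\in\mathcal P_m$. Thus
$$|\gamma Q-P|=\beta(S)|Q|\quad\text{on }S. \tag{2.3}$$

*One weight.* Let $w$ be a probability measure on $\mathbb Z$ with finite support $X$. We claim that some nonzero pair $(P,Q)\in\mathcal P_m^2$ satisfies
$$\|\gamma Q-P\|_{L^2(w)}\le\varepsilon\|Q\|_{L^2(w)}. \tag{2.4}$$
This is clear if $\gamma Q=P$ on $X$ for a nonzero pair. Otherwise the space $\mathcal E=\mathcal P_m+\gamma\mathcal P_m$ has dimension $d$ in $L^2(w)$.

Let $e(x)\in\mathbb C^d$ list the values at $x$ of an orthonormal basis of $\mathcal E$. Choose $S\subset X$ of size $d$ that maximizes $|\det(e(s)/|e(s)|)_{s\in S}|$. By Cramer's rule, the Lagrange basis $L_s$ of $\mathcal E$ for these points satisfies $|L_s(x)|\le|e(x)|/|e(s)|$. Hence $\|L_s\|\le\sqrt d/|e(s)|$.

Take $(P,Q)$ from (2.3). Since $Q\in\mathcal E$, we have $|Q(s)|\le|e(s)|\,\|Q\|$. Expanding $\gamma Q-P$ in the $L_s$ proves (2.4).

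*All weights at once.* Apply the minimax theorem to the probability measures on a finite subset of $\mathbb Z$ and the positive semidefinite operators of trace one on $\mathcal P_m^2$. Then let the subset exhaust $\mathbb Z$ and use compactness. Diagonalizing the resulting operator gives pairs $(P_j,Q_j)$, $1\le j\le d$, not all zero, with
$$\sum_j|\gamma Q_j-P_j|^2\le\varepsilon^2\sum_j|Q_j|^2\quad\text{on }\mathbb Z. \tag{2.5}$$
The $Q_j$ are not all zero, since otherwise the $P_j$ would be too.

*One pair.* For real $x$, let $\Pi(x)$ be the orthogonal projection of $\mathbb C^d$ onto the span of $\mathbf Q(x)=(Q_j(x))_j$, extended by continuity. The real and imaginary parts of its entries are rational functions of degree at most $2m$, bounded by $1$. Each has total variation at most $4m$. So the curve $\Pi(x)$ has length at most $4d^3$, and it has a $\delta$-net with at most $1+4d^3/\delta$ points.

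For a uniformly distributed unit vector $v$ and a rank-one projection $\Pi$, the probability that $|\Pi v|\le2\delta$ is at most $4d\delta^2$. Take $\delta=1/(20d^4)$. A union bound gives a unit vector $v$ with $|\Pi(x)v|\ge\delta$ for all real $x$.

Put $Q=\sum\bar v_jQ_j$ and $P=\sum\bar v_jP_j$. Then $|Q|\ge\delta|\mathbf Q|$, and (2.5) gives $|\gamma Q-P|\le(\varepsilon/\delta)|Q|$ on $\mathbb Z$.

Define $\tilde\gamma=P/Q$ where $Q\ne0$, and $\tilde\gamma=\gamma$ at the other integers. Then $\tilde\gamma Q=P$ on $\mathbb Z$ and $|\gamma-\tilde\gamma|\le\varepsilon/\delta$. As $\tilde\gamma$ is bounded, $\deg P\le\deg Q$. So $\tilde\gamma$ differs by a constant from the sequence of some kernel $\tilde f\in L^2$. By (2.2), this constant does not affect the form, and $\|\mathcal F_f-\mathcal F_{\tilde f}\|\le\varepsilon/\delta$.

Finally, suppose that $p\in PW_a$ is divisible by $Q$. Then $Pp/Q\in PW_a$, and this function equals $\tilde\gamma p$ on $\mathbb Z$. By (2.2), the form of $\tilde f$ vanishes on $p$. These $p$ form a subspace of codimension at most $m$, so $\mathcal F_{\tilde f}$ has rank at most $m$. ∎

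## 3. Relation to the singular values

To compare $\beta(S)$ with $s_n$, we distribute the zeros of $\sin\pi z/W(z)$ between a function of exponential type $a$ and one of type $b$. Factoring entire functions by splitting their zeros is a classical device; see, for example, [21]. Here we need the exact exponential cost of the splitting, which leads to the function $\Phi$.

**Lemma 3.1.** Formula (1.1) defines $\Phi$ uniquely. It is continuous on $(0,1]$, positive exactly for $\tau>2\alpha$, and satisfies $\Phi(1)=\log\cot(\pi\alpha/2)$.

*Proof.* The case $\alpha=1/2$ is trivial, so let $\alpha<1/2$. On $(0,1)$, $\chi$ increases with $L$. Hence $\tau$ increases continuously and strictly from $2\alpha$ to $1$. The integrand for $\Phi$ is positive and is bounded by $C(1+|\log|x-1||)$, and $c\to1$ as $L\to1$. This gives positivity and continuity.

Put $\varsigma=\sin\pi\alpha$. For $L=1/\varsigma$, the inequality $\frac12\operatorname{arccosh}|1-2\chi(x)|>y$ holds when
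$$\frac{\sinh y}{\sqrt{\cosh^2y-\varsigma^2}}<x<\frac{\cosh y}{\sqrt{\sinh^2y+\varsigma^2}}.$$
Integrating the length of this interval over $y>0$ gives
$$\Phi(1)=\Big[\operatorname{arcsinh}\frac{\sinh y}{\varsigma}-\operatorname{arccosh}\frac{\cosh y}{\varsigma}\Big]_0^\infty=\operatorname{arccosh}\frac1\varsigma=\log\cot\frac{\pi\alpha}2.\qquad∎$$

The next lemma solves a potential problem on one interval and transfers the solution to an arbitrary union of intervals. The transfer uses Boole's theorem [4]: a map $x\mapsto x+c_0-\sum_jc_j/(x-x_j)$, with $c_0,x_j$ real and $c_j>0$, preserves Lebesgue measure. The same mechanism underlies the Stein–Weiss formula for the Hilbert transform of an indicator function [19].

**Lemma 3.2.** Let $\Omega\subset\mathbb R$ be a finite union of intervals of total length $2N$, and let $0<\tau\le1$. There is $\nu:\mathbb R\to[0,1/2]$ with $\nu(t)-\alpha=O(t^{-2})$ at infinity and
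$$\int_\Omega\nu\ge N\tau,\qquad\int_{\mathbb R}|\nu-\alpha|\le2N,$$
such that the potential
$$U(z)=\int\log|z-t|\,(\nu(t)-\alpha)\,dt$$
satisfies $\sup_{\mathbb C}U-\inf_{\mathbb C}U\le N\Phi(\tau)$.

If $\Omega=[-N,N]$ and $\tau>2\alpha$, then $\int_\Omega\nu=N\tau$. In this case $\nu$ and $U$ also take the following values on the real line:

- $U=-N\Phi(\tau)$ for $|x|\le cN$;
- $\nu=1/2$ for $cN<|x|<N$;
- $\nu=0$ for $N<|x|<LN$;
- $U=0$ for $|x|\ge LN$.

*Proof.* For $\tau\le2\alpha$, take $\nu=\alpha$. Now let $\tau>2\alpha$.

The function $\chi$ maps the first quadrant conformally onto the upper half-plane. The function $\sin^2\pi\zeta$ does the same for the half-strip $0<\operatorname{Re}\zeta<1/2$, $\operatorname{Im}\zeta>0$. So the equation $\sin^2\pi h=\chi$ defines a conformal map $h$ from the quadrant to the half-strip.

On the positive imaginary axis, $0<\chi<1$ and $h$ is real. Hence $h$ extends to the upper half-plane by $h(-\bar z)=\overline{h(z)}$. It has logarithmic singularities at $\pm1$ and satisfies $h=\alpha+O(z^{-2})$ at infinity. Its boundary values for $x>0$ are:

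- real on $(0,c)$;
- of real part $1/2$ on $(c,1)$;
- of real part $0$ on $(1,L)$;
- real and less than $\alpha$ on $(L,\infty)$.

Since $\cos2\pi h=1-2\chi$, formula (1.1) says that
$$\int_{-1}^1\operatorname{Re}h=\tau,\qquad\pi\int_{\mathbb R}|\operatorname{Im}h|=2\Phi(\tau). \tag{3.1}$$
The decay at infinity gives $\int(h-\alpha)=0$. The positive part of $\operatorname{Re}h-\alpha$ is supported in $[-1,1]$ and is at most $1/2$. Thus $\int|\operatorname{Re}h-\alpha|\le2$.

Write $\Omega=\bigcup[a_j,b_j]$ with disjoint intervals, and define $\varphi$ by
$$\frac{\varphi(z)-1}{\varphi(z)+1}=\prod_j\frac{z-b_j}{z-a_j}.$$
The right side has argument in $(0,\pi)$ in the upper half-plane. It is negative on the real line exactly in the interior of $\Omega$. So $\varphi$ is a real rational function that maps the upper half-plane into itself, and $\varphi^{-1}([-1,1])=\Omega$. Also $\varphi(z)\sim z/N$ at infinity. Therefore $N\varphi$ has the form in Boole's theorem, and
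$$\int\psi(\varphi(x))\,dx=N\int\psi(x)\,dx\qquad\text{for }\psi\in L^1(\mathbb R). \tag{3.2}$$

Put $\nu=\operatorname{Re}(h\circ\varphi)$. The assertions about $\int_\Omega\nu$ and $\int|\nu-\alpha|$ follow from (3.2).

The function $h\circ\varphi-\alpha$ lies in the Hardy space $H^2$ and is $O(z^{-2})$. Hence it equals $\frac i\pi\int\frac{\nu(t)-\alpha}{z-t}dt$, and $\int(\nu-\alpha)=0$. It follows that $U$ is continuous, tends to $0$ at infinity, and has $U'=\pi\operatorname{Im}(h\circ\varphi)$ on $\mathbb R$.

By (3.1) and (3.2), the total variation of $U$ on $\mathbb R$ is $2N\Phi(\tau)$. Since $U$ has the same limit at both ends, its oscillation on $\mathbb R$ is at most half of this. The maximum principle extends the bound to $\mathbb C$.

When $\Omega=[-N,N]$, we have $\varphi(z)=z/N$. The remaining assertions then follow from the boundary values of $h$, because $\operatorname{Im}h\ge0$ for $x>0$. ∎

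We now replace the density by a set of integers. To keep the error independent of the diameter of $S$, we control two successive sums of the rounding error, as in second-order sigma-delta quantization [6].

**Lemma 3.3.** Let $0\le n\le m$, $N=m+1$ and $\tau=(n+1)/N$. Let $S\subset\mathbb Z$ have $2N$ elements. There is an entire function $B$ of finite order whose zeros are simple and lie in $\mathbb Z$, with at most $m-n$ of them in $S$, such that
$$1\le|B(z)|\,|W(z)|^{1/2}e^{-b|\operatorname{Im}z|}\le(m+2)^Ce^{N\Phi(\tau)}\qquad\text{for }|\operatorname{Im}z|\ge1. \tag{3.3}$$

*Proof.* Let $I_k=[k-\frac12,k+\frac12]$. Apply Lemma 3.2 to $\Omega=\bigcup_{s\in S}I_s$, and put
$$y_k=\int_{I_k}(1-\nu)-\tfrac12\mathbf 1_S(k)\in[0,1].$$
Then $\sum_{k\in S}y_k=N-\int_\Omega\nu\le m-n$.

*Rounding.* Let $Y^1$ and $Y^2$ be sequences with increments $y_k\mathbf 1_S(k)$ and $y_k\mathbf 1_{\mathbb Z\setminus S}(k)$, where $Y^1_k=0$ to the left of $S$. Put
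$$\epsilon_k=\sum_{j=1}^2\big(\lfloor Y^j_k\rfloor-\lfloor Y^j_{k-1}\rfloor\big),\qquad V_k=\sum_{j=1}^2\big(\lfloor Y^j_k\rfloor-Y^j_k\big).$$
Then $\epsilon_k\in\{0,1\}$ and $\sum_{k\in S}\epsilon_k\le m-n$. Moreover,
$$V_k-V_{k-1}=\epsilon_k-y_k, \tag{3.4}$$
and $-2<V_k\le0$.

Let $\eta=\alpha/2$, and divide $\mathbb Z$ into blocks of a fixed even length $l>8/\eta$. Call a block *good* if it misses $S$ and all its $y_k$ lie in $[\eta,1-\eta]$. Since $\int|\nu-\alpha|\le2N$, at most $CN$ blocks are not good.

In each good block we rearrange the $\epsilon_k$ so that the ones come all first or all last, and we recompute $V$ from (3.4). The values of $V$ at the ends of the blocks do not change. At the $j$th position of the block,
$$V\ge-2+\eta\min(j,l-j)\ \text{ if the ones come first},\qquad V\le-\eta\min(j,l-j)\ \text{ if they come last}.$$
The sum of $V$ over the block is thus positive in the first case and negative in the second.

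Working outwards from the origin in each direction, choose this sign opposite to that of the running sum over the good blocks. We obtain $V=V^{(1)}+V^{(2)}$ with both terms bounded by $C$. The first term is supported on at most $CN$ integers, and the second has all its partial sums bounded by $C$.

*The potential.* Define the function $E$ by $E(k+\frac12)=V_k$ and
$$\sum_k\big(\epsilon_k+\tfrac12\mathbf 1_S(k)\big)\delta_k=(1-\alpha)\,dt-(\nu-\alpha)\,dt+dE. \tag{3.5}$$
These conditions are consistent by (3.4). We have $|E|\le C$, and integration by parts gives
$$\int_{I_k}E=\frac{V_{k-1}+V_k}2-\int_{I_k}(t-k)(\nu(t)-\alpha)\,dt.$$
Let $E_1$ be the step function whose value on $I_k$ is the right side with $V$ replaced by $V^{(1)}$. Then $|E_1|\le C$ and $\int|E_1|\le CN$, while $E-E_1$ has a primitive bounded by $C$.

We estimate the contribution of $E_1$ directly and that of $E-E_1$ by parts. This gives
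$$\Big|\int E(t)\operatorname{Re}\frac1{z-t}\,dt\Big|\le C\log(m+2)\qquad\text{for }|\operatorname{Im}z|\ge1, \tag{3.6}$$
where the integral is improper at infinity.

By (3.5), the counting function of $\{k:\epsilon_k=1\}$ is $(1-\alpha)t+O(1)$. So
$$B(z)=\lim_{T\to\infty}\prod_{|k|<T,\ \epsilon_k=1}\frac{k-z}{k-i}$$
is entire of order one. Integrate $\log|(z-t)/(i-t)|$ over $[-T,T]$ against (3.5), and let $T\to\infty$. For nonreal $z$, we obtain
$$\log|B(z)|+\tfrac12\log|W(z)|=b|\operatorname{Im}z|-U(z)+\int E(t)\operatorname{Re}\frac1{z-t}\,dt+\text{const}.$$
After multiplying $B$ by a constant, (3.3) follows from Lemma 3.2 and (3.6). ∎

The test functions built from $B$ will decay only like $\operatorname{dist}(z,S)^{-1/2}$ between the points of $S$. This does not give a uniform $L^2$ bound. The following lemma shows that it suffices for pairing with exponential sums.

**Lemma 3.4.** Let $\sigma\in\{a,b\}$, and let $S\subset\mathbb Z$ be finite. Suppose that $p\in PW_\sigma$ satisfies $|p(z)|\le\operatorname{dist}(z,S)^{-1/2}$ for $\operatorname{Im}z=1$. Let $v$ be the restriction to $[-\sigma,\sigma]$ of an exponential sum of order at most $M$, with $\|\hat v\|=1$. Then
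$$|\langle p,\hat v\rangle|\le C|S|(M+2)^2.$$

*Proof.* Put $\eta_k=\hat v(\pi k/\sigma-i)$. Parseval's identity on $[-\sigma,\sigma]$ gives
$$\langle p,\hat v\rangle=\frac\pi\sigma\sum_kp(\pi k/\sigma+i)\,\overline{\eta_k},\qquad\sum_k|\eta_k|^2\le C.$$
It is therefore enough to show, for every real $x_0$, that
$$\sum_k|\eta_k|(1+|k-x_0|)^{-1/2}\le C(M+2)^2.$$
Let $A_j$ be the $\ell^2$ norm of $\eta$ on the set $2^j\le|k-x_0|<2^{j+1}$. By the Cauchy–Schwarz inequality, the sum is at most $C+C\sum_{j\ge0}A_j$.

Integration by parts gives $D(k)\eta_k=(-1)^kP(k)$, with $D,P\in\mathcal P_M$ and $D\ne0$. If $P=0$, then $\eta$ has at most $M$ nonzero terms and we are done.

Otherwise put $M'=10(M+1)$. Call $j$ *regular* if $2^j\ge M'$ and no zero $\zeta$ of $DP$ satisfies $2^j/M'\le|\zeta-x_0|\le2^{j+1}M'$. At most $C(M+1)\log(M+2)$ indices are not regular, and each of them contributes at most $C$.

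Consider a run of consecutive regular indices. There, $|\eta_k|$ is within a factor $2$ of $A|k-x_0|^e$, for a constant $A$ and an integer $e$ with $|e|\le M$. Comparing sums with integrals shows that $A_j$ is within an absolute factor of $A'2^{j(e+1/2)}$, for another constant $A'$. Since $|e+\frac12|\ge\frac12$, the run contributes at most $C\max_jA_j\le C$. There are at most $C(M+1)\log(M+2)$ runs, which proves the bound. ∎

**Theorem 3.5** (upper bound). For every $r>0$, every $f\in L^1$ and all $0\le n\le m$,
$$d_m(\mathcal F_f)\le(m+2)^C\exp\Big((m+1)\,\Phi\Big(\frac{n+1}{m+1}\Big)\Big)\,s_n(\mathcal F_f),$$
where $C$ depends only on $r$.

*Proof.* Put $N=m+1$ and $\tau=(n+1)/N$. Replacing $f$ by the kernel of Theorem 2.3 changes both $d_m$ and $s_n$ by at most $Cs_n$. So we may assume that $f$ is an exponential sum of order $M\le Cm$. The singular value decomposition then reads
$$\ell(pq)=\sum_{j<M}s_j\langle p,\hat v_j\rangle\langle q,\hat w_j\rangle,\qquad\|\hat v_j\|=\|\hat w_j\|=1. \tag{3.7}$$
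Here $v_j$ and $w_j$ are exponential sums of order at most $M$, restricted to $[-a,a]$ and $[-b,b]$.

Fix $S\subset\mathbb Z$ with $|S|=2N$, and take $B$ from Lemma 3.3. Let $\mathcal V$ be the space of $Q\in\mathcal P_m$ that vanish at the zeros of $B$ in $S$. It has dimension at least $n+1$. For $Q\in\mathcal V$ and $\tilde Q\in\mathcal P_m$, the functions
$$p(z)=\frac{\sin\pi z}{\pi W(z)}\,\frac{Q(z)}{B(z)},\qquad q(z)=B(z)\tilde Q(z)$$
are entire of finite order.

Lagrange interpolation of $Q^2$ on $S$ gives $|Q(z)|^2\le|W(z)|\,\|Q\|_S^2/\operatorname{dist}(z,S)$, and likewise for $\tilde Q$. Combining this with (3.3), we find, for $|\operatorname{Im}z|\ge1$,
$$|p(z)|\le\frac{e^{a|\operatorname{Im}z|}\|Q\|_S}{\operatorname{dist}(z,S)^{1/2}},\qquad|q(z)|\le(m+2)^Ce^{N\Phi(\tau)}\,\frac{e^{b|\operatorname{Im}z|}\|\tilde Q\|_S}{\operatorname{dist}(z,S)^{1/2}}. \tag{3.8}$$

The quotients $|Q|/|W|^{1/2}$ and $|\tilde Q|/|W|^{1/2}$ are $O(1/|z|)$ at infinity. By (3.3) and the Phragmén–Lindelöf principle, $zp(z)$ and $zq(z)$ are therefore bounded in the strip $|\operatorname{Im}z|\le1$. Hence $p\in PW_a$ and $q\in PW_b$.

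The product $pq$ vanishes on $\mathbb Z\setminus S$, and at $s\in S$ it equals $(-1)^sQ(s)\tilde Q(s)/W'(s)$. Thus $\ell(pq)=[Q,\tilde Q]_S$.

Choose $Q\in\mathcal V$ with $\|Q\|_S=1$ such that $p$ is orthogonal to $\hat v_j$ for all $j<n$. By (3.7), (3.8) and Lemma 3.4,
$$|[Q,\tilde Q]_S|\le(m+2)^Ce^{N\Phi(\tau)}s_n\|\tilde Q\|_S\qquad\text{for every }\tilde Q\in\mathcal P_m.$$
So $\beta(S)\le(m+2)^Ce^{N\Phi(\tau)}s_n$ for every $S$. Theorem 2.4 completes the proof. ∎

## 4. Examples and consequences

### 4.1. The Dirichlet kernel

The extremal example is closely related to the prolate matrix, whose exponentially small eigenvalues were described by Slepian [17]. We give a direct proof of the estimate we need, uniform in $m$ and $n$.

**Theorem 4.1** (lower bound). Let $0\le n\le m$, $N=m+1$ and $\tau=(n+1)/N$. For the kernel $f(t)=\sin(Nt)/\sin t$ on $[-\pi,\pi]$,
$$d_m(\mathcal F_f)\ge1/C,\qquad s_n(\mathcal F_f)\le(m+2)^Ce^{-N\Phi(\tau)}.$$

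*Proof.* We have $f(t)=\sum_{j=0}^me^{-i\xi_jt}$, with nodes $\xi_j=2j-m$. The operator $\mathcal F_f^\square$ is $\pi$ times an orthogonal projection of rank $m+1$. So $d_m(\mathcal F_f^\square)\ge\pi$, and Lemma 2.1(b) gives the first bound.

Next, $\ell(pq)=2\pi\sum_jp(\xi_j)q(\xi_j)$, so that
$$|\ell(pq)|\le2\pi\|q\|\Big(\sum_j|p(\xi_j)|^2\Big)^{1/2}. \tag{4.1}$$
This proves the second bound when $\tau\le2\alpha$. Now let $\tau>2\alpha$, and take $\nu$ and $U$ from Lemma 3.2 with $\Omega=[-N,N]$.

*Choice of zeros.* The cells $[\xi_j-1,\xi_j+1]$ tile $\Omega$. Each has $\nu$-mass at most $1$, and the total mass is $n+1$. Let $A$ consist of the nodes over whose cell the function $\lfloor\int_{-N}^t\nu\rfloor$ increases. Then $|A|=n+1$, and $A$ contains every node whose cell misses $(-cN,cN)$.

Let $\xi^*$ be an element of $A$ nearest to the origin, and put $A'=A\setminus\{\xi^*\}$. Every node outside $A'$ has modulus at most $cN+3$.

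Put
$$P_A(z)=\prod_{\xi\in A}(z-\xi),\qquad U_0(z)=\int_{-N}^N\log|z-t|\,\nu(t)\,dt.$$
The densities of $U$ and $U_0$ are bounded by $1$ and have $L^1$ norm at most $2N$. So both potentials change by $O(\log(m+2))$ when $z$ moves a bounded distance. Moreover,
$$\log|P_A(z)|=U_0(z)+O(\log(m+2))\qquad\text{if }\operatorname{dist}(z,A)\ge1. \tag{4.2}$$
For $|\operatorname{Im}z|\ge1$, this follows by integration by parts: the counting function of $A$ and the primitive of $\nu\mathbf 1_\Omega$ differ by at most $2$, and agree outside $\Omega$. For other $z$, move the point one unit away from the real axis. This changes both sides by $O(\log(m+2))$.

*The maximum principle.* Let $p\in PW_a$ have norm one and vanish on $A'$. Then $|p(z)|\le e^{a|\operatorname{Im}z|}$. Put $\Gamma=\{x\in\mathbb R:|x|\ge LN\}$ and
$$\psi(z)=\log\Big|\frac{p(z)(z-\xi^*)}{P_A(z)}\Big|-\big(a|\operatorname{Im}z|+U(z)-U_0(z)\big)-2\log\big|1+\sqrt{LN-z}\big|,$$
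with the principal square root.

The middle term is continuous, and its Laplacian is $2\pi\nu\mathbf 1_{\mathbb R\setminus\Omega}\,dt$, which is supported on $\Gamma$. Hence $\psi$ is upper semicontinuous on $\mathbb C$ and subharmonic off $\Gamma$.

The quantity $|1+\sqrt{LN-z}|^2$ is comparable to $1+|z-LN|$. So (4.2) gives
$$\psi(z)=\log|p(z)|-a|\operatorname{Im}z|-U(z)+O(\log(m+2))\qquad\text{if }\operatorname{dist}(z,A)\ge1. \tag{4.3}$$
Thus $\psi$ is bounded above. Since $U=0$ on $\Gamma$, we have $\psi\le C\log(m+2)$ there. The Phragmén–Lindelöf principle extends this bound to all of $\mathbb C$.

Let $\xi$ be a node outside $A'$. The circle $|z-\xi|=1$ has distance at least $1$ from $A$, and it lies within distance $4$ of $[-cN,cN]$. On this circle, $U\le-N\Phi(\tau)+C\log(m+2)$. By (4.3) and the maximum principle,
$$|p(\xi)|\le(m+2)^Ce^{-N\Phi(\tau)}.$$
The functions that vanish on $A'$ form a subspace of codimension $n$ in $PW_a$. So (4.1) gives the bound for $s_n$. ∎

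### 4.2. The number of exponentials

Theorems 3.5 and 4.1 prove (1.2). Together with Lemma 3.1 and the monotonicity of $d_m$ in $m$, they give the following result.

**Corollary 4.2.** Fix $r>0$ and put $\kappa=\cot(\pi\alpha/2)$.

(a) For all $n$, $(n+2)^{-C}\kappa^n\le\Lambda_{n,n}\le(n+2)^C\kappa^n$.

(b) If $m+1\ge(n+1)/(2\alpha)$, then $d_m(\mathcal F_f)\le(n+2)^Cs_n(\mathcal F_f)$ for every $f\in L^1$.

(c) If $n\le m\to\infty$ and $n/m\to\tau>2\alpha$, then $m^{-1}\log\Lambda_{m,n}\to\Phi(\tau)>0$.

Some values are listed below. They are unchanged when $r$ is replaced by $1/r$.

| $r$ | Base $\kappa$ of the loss at equal rank | Critical ratio $1/(2\alpha)$ of ranks |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $\sqrt3$ | $3/2$ |
| $3$ | $1+\sqrt2$ | $2$ |
| $5$ | $2+\sqrt3$ | $3$ |

For a polynomial kernel, the $s_n$ are the singular values of the Legendre matrix of [14], once both bases are normalized. They therefore give upper and lower bounds on the number of exponentials needed to reach a given accuracy.

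### 4.3. Changing the ratio of the intervals

Our last consequence concerns singular values alone. It compares different ways of dividing the domain of one kernel between the input and output intervals.

**Corollary 4.3.** For every $f\in L^1[-\pi,\pi]$ and $n\ge0$,
$$(n+2)^{-C}\kappa^{-n}s_n(\mathcal F_f^\square)\le s_n(\mathcal F_f)\le(n+2)^Cs_n(\mathcal F_f^\square).$$
The base $\kappa$ cannot be lowered.

*Proof.* By Lemma 2.1(b), $s_n(\mathcal F_f^\square)\le Cd_n(\mathcal F_f)$ and $s_n(\mathcal F_f)\le Cd_n(\mathcal F_f^\square)$. Apply Corollary 4.2(a) to each operator, noting that the balanced one has base $1$. For the kernel of Theorem 4.1 with $m=n$, we have $s_n(\mathcal F_f^\square)=\pi$ and $s_n(\mathcal F_f)\le(n+2)^C\kappa^{-n}$. This proves sharpness. ∎

Thus the balanced division maximizes every singular value, up to a polynomial factor. An unbalanced division can reduce $s_n$ exponentially, although by Lemma 2.1(b) it changes $d_n$ by only a bounded factor.

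## 5. Conclusion

For every ratio of interval lengths, we have found the exact exponential rate of the worst-case loss caused by preserving convolution structure in a low-rank approximation. At equal rank, an Adamjan–Arov–Kreĭn inequality with polynomial loss holds if and only if the two intervals have equal length. For unequal lengths, it is restored by enlarging the rank by the factor $(1+r)/(2\min(1,r))$, and this factor is sharp.

The polynomial factors in (1.2) are not optimized, and the proof does not provide an efficient algorithm. We have also not determined whether the loss is bounded by a constant whenever $m/n$ exceeds the critical ratio by a fixed amount. Theorem 2.3 gives such a bound only for a sufficiently large ratio.
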